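\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M^+(\mathcal X)}
\newcommand{\bK}{\mathbf K}
\newcommand{\Klo}{\mathbf K_{\rm lo}}
\newcommand{\Khi}{\mathbf K_{\rm hi}}
\DeclareMathOperator{\tr}{tr}

\title{Distribution Regression Without Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

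\begin{document}
\maketitle

\begin{abstract}
In distribution regression (DR), each input is a probability measure that is seen only through a bag of $N$ samples. Existing guarantees for kernel methods treat this second sampling stage as a source of error. They ask for large bags, together with a ridge penalty or early stopping. We prove that the second stage is itself a regularizer. With $n$ bags of size $N\asymp\log n$ and a fixed Mat\'ern kernel on mean embeddings, stochastic gradient descent (SGD) may run arbitrarily long, up to exact interpolation of noisy labels. Its clipped output is consistent for every meta distribution on uniformly bounded densities. In dimension at least three it attains the minimax rate over Wasserstein--H\"older classes without tuning, and no method attains this rate with bags of smaller order. Large bags destroy the effect: on a $d$-dimensional family of inputs with $N\asymp n^\gamma$, interpolation is consistent for $0<\gamma<2/d$ and inconsistent for $\gamma>2/d$.
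\end{abstract}

\section{Introduction}

Non-parametric least squares regression in a \emph{reproducing kernel Hilbert space} (RKHS) normally relies on regularization. Kernel ridge regression (KRR) adds a penalty, and gradient methods are stopped early. For standard kernels on a domain of fixed dimension this cannot be dispensed with: a gradient method that is never stopped converges to the minimum norm interpolant, which is inconsistent \cite{RZ,Buc,Haas}.

We consider \emph{distribution regression} \cite{Poc}, in which the $n$ covariates are probability measures and each is observed through a bag of $N$ points. The usual approach maps the bags to a Hilbert space by \emph{kernel mean embeddings} and applies a kernel method there. Learning rates for KRR were obtained in \cite{Sza} and improved in \cite{Fang,Bac}. M\"ucke \cite{Mue} extended the theory to tail-averaged mini-batch SGD and described how step size, batch size, stopping time and bag size interact.

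These analyses compare the two-stage algorithm with its one-stage version, which sees the true distributions. In such a comparison the second stage can only do harm, and the harm grows as regularization is removed. The bound of \cite{Mue} after $T$ steps of size $\eta$ requires $\eta T\lesssim n$ and contains the term $\eta T/N^{\alpha/2}$, where $\alpha$ is the H\"older index of the kernel. This suggests that the smaller the bags are, the earlier SGD has to stop. We show that with suitably small bags it does not have to stop at all.

\paragraph{Contributions.}
Our main result is a finite sample bound for two-stage SGD that holds for all stopping times with $\eta T\ge\sqrt n$, and for the interpolating limit. Both kernels are standard and are kept fixed. No source condition and no assumption on the eigenfunctions of the regression kernel is imposed. The price of fitting the label noise exactly is $O(1/\log n)$.

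For bags of logarithmic size this gives consistency for all meta distributions on uniformly bounded densities and all regression functions. For regression functions that are H\"older continuous in the Wasserstein distance, it gives the minimax rate of the \emph{one-stage} problem, adaptively in the H\"older exponent. We also prove that $N\gtrsim\log n$ is necessary for this rate. At the smallest adequate bag size, therefore, the bags supply all the regularization that is needed.

Finally, we show that interpolation has a \emph{maximal} bag size. For a $d$-dimensional family of inputs it is $n^{2/d+o(1)}$. Observing the inputs more accurately than this turns a consistent method into an inconsistent one.

\paragraph{Outline.}
Section \ref{sec:setup} describes the model and the algorithm. The results are stated in Section \ref{sec:results} and related to earlier work in Section \ref{sec:discussion}. The Appendix contains the proofs.

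\section{The Distribution Regression Problem}\label{sec:setup}

Let $\cX=(\R/\mathbb Z)^q$ be the $q$-dimensional torus. Any bounded subset of $\R^q$ fits into $\cX$ after rescaling. We write $\cM$ for the probability measures on $\cX$, $W_1$ for the Wasserstein distance, and $\xi(g)=\int g\,d\xi$ for a signed measure $\xi$. The data arise in two stages.
\begin{enumerate}
\item Pairs $(x_j,y_j)$, $j=1,\dots,n$, are drawn independently from a meta distribution $\rho$ on $\cM\times[-M,M]$.
\item Given these pairs, a bag of $N$ independent points is drawn from each $x_j$. We observe its empirical measure $\hat x_j$ and the label $y_j$.
\end{enumerate}
The index $j=0$ denotes an independent test triple $(x_0,\hat x_0,y_0)$ with the same law.

\subsection{Kernel Mean Embeddings}

Let $(e_\ell)_{\ell\ge1}$ be the real trigonometric orthonormal basis of $L^2(\cX)$, ordered by the maximum norm of the frequency.

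\begin{assumption}[Embedding Kernel]\label{ass:G}
$G(\omega,\omega')=\sum_\ell\sigma_\ell e_\ell(\omega)e_\ell(\omega')$, where $c_G\ell^{-p}\le\sigma_\ell\le C_G\ell^{-p}$ for some $p>1$ and $c_G,C_G>0$.
\end{assumption}

Thus the RKHS $\cH_G$ is the Sobolev space of order $pq/2$, as for any periodic Mat\'ern kernel. The mean embedding of $\xi$ is $\mu_\xi=\int G(\omega,\cdot)\,d\xi(\omega)$. We identify it isometrically with the sequence $(\sqrt{\sigma_\ell}\,\xi(e_\ell))_\ell$. The algorithm works with the embedded bags
\[ z_j:=\mu_{\hat x_j}\in\cH_G . \]

\subsection{Least Squares Regression on Embedded Bags}

\begin{assumption}[Regression Kernel]\label{ass:K}
For some $\alpha\in(0,1)$, $K$ is the Mat\'ern kernel
\[ K(z,z')=\int_0^\infty e^{-s\|z-z'\|^2}m(s)\,ds,\qquad m(s)=\frac{s^{-1-\alpha}e^{-1/(4s)}}{4^\alpha\Gamma(\alpha)},\qquad z,z'\in\cH_G . \]
\end{assumption}

For $\alpha=1/2$ this is the exponential kernel $e^{-\|z-z'\|}$. We write $K_z=K(z,\cdot)\in\cH_K$. Since $K(z,z)=1$ and $1-K(z,z')\le C\|z-z'\|^{2\alpha}$, the boundedness and H\"older assumptions of \cite{Sza,Mue} hold with index $\alpha$.

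The regression function is $f_\rho(x)=\E[y\mid x]$. Let $[\,\cdot\,]_M$ denote clipping to $[-M,M]$. The \emph{excess risk} of a data dependent $h\in\cH_K$ is
\[ \cR(h):=\E\big([h(z_0)]_M-y_0\big)^2-\E\big(f_\rho(x_0)-y_0\big)^2=\E\big([h(z_0)]_M-f_\rho(x_0)\big)^2 , \]
with the expectation taken over all randomness. The predictor sees only the test bag, while the benchmark knows the test distribution. By Jensen's inequality, $\cR(h)$ also bounds the mean squared $L^2(\rho)$ error of the function of $x_0$ obtained by averaging $[h(z_0)]_M$ over the test bag.

\subsection{Two-Stage SGD and Its Limit}

We study the algorithm of \cite{Mue}. At step $t$, a batch $\mathcal B_t$ of $b$ indices is drawn uniformly with replacement from $\{1,\dots,n\}$. With $\hat h_0=0$, step size $0<\eta\le1/4$ and even $T$,
\[ \hat h_{t+1}=\hat h_t-\frac\eta b\sum_{j\in\mathcal B_t}\big(\hat h_t(z_j)-y_j\big)K_{z_j},\qquad \bar h_T=\frac2T\sum_{t=T/2+1}^T\hat h_t . \]
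Under our assumptions the $z_j$ are almost surely distinct, and as $T\to\infty$ the output converges to
\[ \hat h_\infty=\arg\min\big\{\|h\|_{\cH_K}:\ h(z_j)=y_j,\ j=1,\dots,n\big\}. \]

\paragraph{Main goals:} We bound $\cR(\bar h_T)$ uniformly in large $T$, in order to answer the question
\begin{center}
\emph{For which bag sizes can the second sampling stage replace the stopping rule?}
\end{center}

\section{Main Results}\label{sec:results}

We need two conditions on the inputs. The first ensures that drawing a bag really adds noise.

\begin{assumption}[Bounded Densities]\label{ass:B}
Almost every input $x$ has a Lebesgue density bounded by $B<\infty$.
\end{assumption}

The second says, roughly, that a bag does not reveal which of the $n$ inputs it came from.

\begin{assumption}[Overlap]\label{ass:overlap}
For some $R>0$ and $\theta\in(0,1)$, the densities of almost all inputs lie in a union of at most $n^{1-\theta}$ balls of $L^2(\cX)$ with radius $R\sqrt{\log(n)/N}$.
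\end{assumption}

If $N=O(\log n)$, this follows from Assumption \ref{ass:B} with a single ball. For $\beta\in(0,1]$ and $H>0$, let $\cF(\beta,H)$ be the class of all $f:\cM\to[-M,M]$ with $|f(x)-f(x')|\le H\,W_1(x,x')^\beta$. Put $\bar q=\max\{q,3\}$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:G}--\ref{ass:overlap} hold, $n\ge n_0$ and $20\log n\le N\le n^2$. Then for all $b\ge1$, $\eta\le1/4$ and $T$ with $\eta T\ge\sqrt n$, and for all $\beta$, $H$ and $f\in\cF(\beta,H)$,
\[ \cR(\bar h_T)\le C\left(\|f-f_\rho\|_{L^2(\rho)}^2+\frac{H^2}{(\log n)^{2\beta/\bar q}}+\frac{M^2}{\log n}+\frac{M^2\eta\log n}{b}\right). \]
The interpolant $\hat h_\infty$ satisfies the same bound without the last term. The constants $C$ and $n_0$ depend only on $q,G,\alpha,B,R,\theta$.
\end{theorem}

We call a sequence of estimators $h_n$ \emph{admissible} if each $h_n$ is either $\hat h_\infty$, or $\bar h_T$ with
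\[ \eta\le1/4,\qquad \eta/b\le(\log n)^{-2},\qquad \eta T\ge\sqrt n . \]
Examples are $b=1$ with $\eta=(\log n)^{-2}$, and $b=\lceil\log^2n\rceil$ with $\eta=1/4$. In both cases one pass over the data is enough for large $n$, and any larger number of passes is allowed.

\subsection{Arbitrary Meta Distributions}

\begin{corollary}[Universal Consistency and Learning Rates]\label{cor:universal}
Suppose Assumptions \ref{ass:G}--\ref{ass:B} hold and $20\log n\le N_n\le a\log n$ for a constant $a$. Let $h_n$ be admissible.
\begin{enumerate}
\item For every regression function, $\cR(h_n)\to0$.
\item If $q\ge3$ and $f_\rho\in\cF(\beta,H)$, then for $n\ge n_0$
\[ \cR(h_n)\le C(H^2+M^2)(\log n)^{-2\beta/q}, \]
where $C$ and $n_0$ depend only on $q,G,\alpha,B,a$.
\end{enumerate}
\end{corollary}

Neither the rate nor the order of the bag size can be improved.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
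Let $B\ge2$, $n\ge2$ and $1\le N\le\infty$, where $N=\infty$ means that the $x_j$ are observed. Every, possibly randomized, estimator $\hat f:\cM\to\R$ satisfies
\[ \sup_\rho\E\big(\hat f(x_0)-f_\rho(x_0)\big)^2\ge c_q\min\Big\{M^2,\ H^2\big(\min\{N,\log n\}\big)^{-2\beta/q}\Big\}, \]
where $c_q>0$ and $\rho$ ranges over all meta distributions with Assumption \ref{ass:B} and $f_\rho\in\cF(\beta,H)$.
\end{theorem}

For $q\ge3$ and fixed $H,M$, interpolation of a subsample matches this bound for all large $n$ and $N$. If $N\ge20\log n$, keep $\lceil20\log n\rceil$ points of every bag. Otherwise keep $\lfloor e^{N/20}\rfloor$ of the bags. In both cases Corollary \ref{cor:universal} applies.

\subsection{The Maximal Bag Size}

We say that the inputs form a \emph{$d$-dimensional family} if $x=x_\vartheta$, where $\vartheta$ has a bounded density on $[0,1]^d$, and for some $c,C>0$
\[ \|x_\vartheta-x_{\vartheta'}\|_{L^2(\cX)}\le C|\vartheta-\vartheta'|,\qquad \|\mu_{x_\vartheta}-\mu_{x_{\vartheta'}}\|\ge c|\vartheta-\vartheta'| . \]
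The densities $1+(2d)^{-1}\sum_{\ell\le d}\vartheta_\ell e_{\ell+1}$ are an example.

\begin{theorem}[Phase Transition]\label{thm:phase}
Suppose Assumptions \ref{ass:G}--\ref{ass:B} hold and the inputs form a $d$-dimensional family.
\begin{enumerate}
\item If $20\log n\le N_n\le n^\gamma$ for some $\gamma<2/d$, then $\cR(h_n)\to0$ for every regression function and every admissible $h_n$.
\item If $N_n/n^{2/d}\to\infty$ and $y$ is uniform on $\{\pm M\}$ independently of $x$, then $\liminf_n\cR(\hat h_\infty)>0$.
\end{enumerate}
\end{theorem}

A guarantee that is uniform over meta distributions is possible only for polylogarithmic bags.

\begin{proposition}\label{prop:polylog}
Suppose Assumptions \ref{ass:G} and \ref{ass:K} hold and $N_n/(\log n)^{p+1}\to\infty$. Then $\liminf_n\sup_\rho\cR(\hat h_\infty)>0$, where $\rho$ ranges over the meta distributions with $f_\rho=0$ and densities bounded by $2$.
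\end{proposition}

\section{Discussion of Results}\label{sec:discussion}

\paragraph{High level comments.}
The proof cuts the integral defining $K$ at the scale $s_0\asymp N(\log n)^p$. The scales below $s_0$ contribute a Gram matrix of effective rank $O(n/\log n)$. The sampling noise keeps all bags at squared distance at least of order $\log(n)/s_0$. A Schur product argument shows that this separation alone makes the \emph{inverse} Gram matrix of the scales above $s_0$ nearly diagonal. The second stage therefore acts like a ridge of order $(N\log^pn)^{-\alpha}$ added to the Gram matrix.

\paragraph{Comparison to one-stage kernel methods.}
Splitting a kernel into a low rank part and a part that acts as a ridge is the basic idea of the theory of benign overfitting \cite{Bar,LR}. Consistency of kernel interpolation is known in settings where the dimension grows polynomially in $n$ \cite{Gho,BS}. A subpolynomial example is given in \cite{Med} under a Gaussian universality ansatz. In fixed dimension, consistency is achieved in \cite{Haas} by adding an $n$-dependent spike to the kernel. Here the kernels are fixed, and the law of the inputs is an arbitrary mixture of laws of bags. The second part of Theorem \ref{thm:phase} is a two-stage counterpart of \cite{RZ,Buc}.

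That input noise can regularize goes back at least to \cite{Bis}. The closest mechanisms we know of are those of \cite{ElK,Kob}, where high-dimensional noise vectors are nearly orthogonal and so shift the diagonal of the Gram matrix. This does not apply to mean embeddings. For fixed $x$, the noise $\sqrt N(\mu_{\hat x}-\mu_x)$ has a fixed trace class covariance. Its norm does not concentrate, and independent copies do not become orthogonal.

Logarithmic minimax rates are familiar from functional regression \cite{Mas} and reflect the size of Wasserstein space \cite{Klo}. Theorem \ref{thm:lower} uses standard packing and moment matching ideas, and serves to calibrate the upper bound.

\paragraph{Comparison to two-stage KRR and SGD.}
The rates in \cite{Sza,Fang,Bac,Mue} are polynomial. They require source and capacity conditions, polynomially large bags, and a regularization parameter chosen from these conditions. When all this is available, they are much faster than ours. Those bounds diverge as the regularization is removed, and to our knowledge Theorem \ref{thm:main} is the first guarantee for unregularized two-stage kernel regression. The bag sizes prescribed in \cite{Mue} for well-specified models are at least of order $n^{1/\alpha}$. For $d\ge2$ this is beyond the threshold of Theorem \ref{thm:phase}, so early stopping is indeed necessary there.

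\paragraph{Additional remarks on SGD and on the scope.}
The cost of the stochastic gradients depends only on $\eta/b$ and does not accumulate over passes. A batch size of order $\log^2n$ already permits a constant step size for arbitrarily long runs.

Our bounds concern clipped predictions on a test bag of the training size. We make no claim about the value of $\hat h_\infty$ at the exact embedding $\mu_{x_0}$. We also leave open whether Corollary \ref{cor:universal} extends to $\log n\ll N\ll(\log n)^{p+1}$ without subsampling.

\appendix

\section{First Results}

Throughout, $L=\log n$. In Appendices A--C the assumptions of Theorem \ref{thm:main} are in force, $n$ is large, and $c,C>0$ depend only on the parameters listed there. We write $|\cdot|$ for Euclidean norms, $\circ$ for the entrywise product and $\preceq$ for the positive semidefinite order. We use four known facts.
\begin{itemize}
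\item[(F1)] \cite{Bou} Let $Z=\sup_g(\hat x-x)(g)$ over a separable class with $\|g\|_\infty\le U$ and $x(g^2)\le B$. With probability at least $1-e^{-u}$, $Z\le2\E Z+\sqrt{2Bu/N}+3Uu/N$.
\item[(F2)] The empirical measure $\hat x$ of $k$ draws from any $x\in\cM$ satisfies $\E W_1(\hat x,x)^2\le Ck^{-2/\bar q}$. The mean is bounded in \cite{FG}, and the variance is $O(1/k)$ by the Efron--Stein inequality.
\item[(F3)] \cite{RCR} Let $\Sigma=\E K_{z_0}\otimes K_{z_0}$ and $\hat\Sigma=\frac1n\sum_{j=1}^nK_{z_j}\otimes K_{z_j}$. With probability at least $1-1/n$, $\Sigma\preceq2(\hat\Sigma+CL/n)$.
\item[(F4)] \cite{Pin} $\Prob(\|\mu_{\hat x}-\mu_x\|>u\mid x)\le2e^{-cNu^2}$ for all $u>0$.
\end{itemize}
Divide $\cX$ into $k$ congruent cubes $I$, where $k$ is a $q$-th power. If $\psi$ is smooth with compact support in $(0,1)^q$ and $\psi_I$ is its copy rescaled to $I$, then
\begin{equation}\label{eq:bump}
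\Big\|\sum_Ia_I\psi_I\Big\|_{\cH_G}^2\le C_\psi k^{p-1}|a|^2 .
\end{equation}
Indeed, the squared Sobolev norm of integer order $r$ is at most $Ck^{2r/q-1}|a|^2$ because the supports are disjoint. Interpolation gives the order $pq/2$.

For $k\ge1$ we define weights and a quadratic form by
\[ r_\ell=\min\{1,(\ell/k)^{-(p+1)/2}\},\qquad Q_k(\xi)=\sum_\ell r_\ell\,\xi(e_\ell)^2 . \]

\begin{lemma}[Size of the Noise]\label{lem:noise}
There is $C_1=C_1(B,p)$ such that $\Prob\big(Q_k(\hat x-x)>C_1L/N\mid x\big)\le e^{-\sqrt L}$ for all $1\le k\le L$.
\end{lemma}
\begin{proof}
We have $\sum_\ell r_\ell\le Ck$ and $|e_\ell|\le\sqrt2$, so $\E Q_k(\hat x-x)\le Ck/N$. Moreover, $Q_k(\hat x-x)^{1/2}$ is the supremum of $(\hat x-x)(g)$ over $g=\sum_\ell a_\ell\sqrt{r_\ell}e_\ell$ with $|a|\le1$. These functions satisfy $\|g\|_\infty\le C\sqrt k$ and $x(g^2)\le B$. Apply (F1) with $u=\sqrt L$ and use $L\le N$.
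\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
With probability at least $1-C/n^2$, we have $\|z_i-z_j\|^2\ge cL^{1-p}/N$ for all $0\le i<j\le n$.
\end{lemma}
\begin{proof}
Take $k$ cubes with $200BL\le k\le CL$. Let $\psi$ equal $1$ on a subcube of volume $1-1/(25B)$, and call its image in $I$ the core of $I$. Fix an input $x$. The masses $p_I$ of the cores satisfy $p_I\le B/k$ and $\sum_Ip_I\ge0.96$. Put $S_I=N\hat x(\psi_I)$. We claim that
\begin{equation}\label{eq:smallball}
\Prob\big(|S-u|^2\le N/6\big)\le e\,n^{-4}\qquad\text{for every }u\in\R^k .
\end{equation}
First let the number of points in the bag be Poisson with mean $N$, with $S_I$ the sum of $\psi_I$ over the bag. Then the $S_I$ are independent and $|\E e^{\mathrm igS_I}|\le e^{-Np_I(1-\cos g)}$ for $g\in\R$. Let $g$ be centered Gaussian with variance $v=20L/N\le1$. Then $\E(1-\cos g)=1-e^{-v/2}\ge0.39v$, $\E(1-\cos g)^2\le3v^2/4$ and $Np_Iv\le0.1$. Hence
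\[ \E e^{-v(S_I-u_I)^2/2}=\E e^{\mathrm ig(S_I-u_I)}\le\E e^{-Np_I(1-\cos g)}\le1-0.39Np_Iv+\tfrac38(Np_Iv)^2\le e^{-0.35Np_Iv}. \]
The product over $I$ is at most $e^{-Nv/3}$. By Markov's inequality, the event in \eqref{eq:smallball} has probability at most $e^{Nv/12-Nv/3}=n^{-5}$. The Poisson variable equals $N$ with probability at least $1/(e\sqrt N)\ge1/(en)$, and conditioning on this proves \eqref{eq:smallball}.

By \eqref{eq:bump} and duality, $\sum_I\xi(\psi_I)^2\le Ck^{p-1}\|\mu_\xi\|^2$. Apply this to $\xi=\hat x_i-\hat x_j$, use \eqref{eq:smallball} conditionally on $x_i$ and $\hat x_j$, and take a union bound over the pairs.
\end{proof}

Let $A_s=(e^{-s\|z_i-z_j\|^2})_{i,j=0}^n$. Given $s_0\ge1$, we split the Gram matrix $\bK=(K(z_i,z_j))_{i,j=0}^n$ into
\[ \Klo=\int_0^{s_0}A_s\,m(s)\,ds,\qquad\Khi=\int_{s_0}^\infty A_s\,m(s)\,ds . \]
We put $\tau=s_0^{-\alpha}$ and $\cN=\sum_i\min\{1,\lambda_i(\Klo)/\tau\}$, where the $\lambda_i$ are the eigenvalues in decreasing order.

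\begin{lemma}[Effective Dimension]\label{lem:rank}
There is a constant $\kappa'>0$ such that $\E\cN\le Cn/L$ for $s_0=\kappa'NL^p$.
\end{lemma}
\begin{proof}
Let $k=\lceil\kappa L\rceil$, with $\kappa\in(0,1)$ chosen below. Assign each $x_i$ to a ball of Assumption \ref{ass:overlap} that contains it. Let $g_i$ be the center of this ball, $\xi_i=\hat x_i-g_i$ and $u_i=\mu_{\xi_i}$. Call $i$ \emph{regular} if $Q_k(\hat x_i-x_i)\le C_1L/N$. For regular $i$,
\[ Q_k(\xi_i)\le C_2L/N\quad\text{with }C_2=2(C_1+R^2),\qquad\|u_i\|^2\le C_GC_2L/N . \]

\textbf{(1) Gaussian features.} For finitely supported multi-indices $\nu$ let
\[ \varphi_{s,\nu}(u)=e^{-s\|u\|^2}\prod_\ell\frac{(\sqrt{2s}\,u(\ell))^{\nu_\ell}}{\sqrt{\nu_\ell!}},\qquad\Phi_s(u)=(\varphi_{s,\nu}(u))_\nu , \]
where $u(\ell)$ are the coordinates of $u$. Then $\langle\Phi_s(u),\Phi_s(u')\rangle=e^{-s\|u-u'\|^2}$. Also, $\nu\mapsto\varphi_{s,\nu}(u)^2$ is the law of independent Poisson variables with means $2s\,u(\ell)^2$.

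\textbf{(2) Truncation.} Put $a_\ell=\log(1+r_\ell(\ell/k)^p)$ and $\cI=\{\nu:\sum_\ell a_\ell\nu_\ell\le2k\}$. With $\varrho=4/(p-1)$,
\[ \log\#\cI\le2k\varrho-\sum_\ell\log(1-e^{-\varrho a_\ell})\le2k\varrho-k\int_0^\infty\log\Big(1-\big(1+\min\{v^p,v^{(p-1)/2}\}\big)^{-\varrho}\Big)dv=C_pk . \]
Here we used that the integrand is monotone, has a logarithmic singularity at $0$ and is $O(v^{-2})$ at infinity. Fix $\kappa$ so that $\#\cI\le n^{\theta/2}$, and set $\kappa'=\kappa^{p+1}/(2C_GC_2)$. For regular $i$ and $s\le s_0$, the Poisson law attached to $u_i$ satisfies
\[ \E_\nu\exp\Big(\sum_\ell a_\ell\nu_\ell\Big)=\exp\Big(2s\sum_\ell\sigma_\ell\,\xi_i(e_\ell)^2r_\ell(\ell/k)^p\Big)\le\exp\big(2C_Gs_0k^{-p}Q_k(\xi_i)\big)\le e^k . \]
Let $\Psi_s$ be $\Phi_s$ with all coordinates outside $\cI$ set to zero. Markov's inequality gives $\|\Phi_s(u_i)-\Psi_s(u_i)\|^2\le e^{-k}$. At $s=0$ this error vanishes.

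\textbf{(3) Discretization.} Let $J=\lceil L^{(p+2)/(1-\alpha)}\rceil$, and let $s'$ be $s$ rounded down to a multiple of $s_0/J$. Since $\Phi_s(u)=\Phi_1(\sqrt su)$, we have $\|\Phi_s(u)-\Phi_{s'}(u)\|^2\le2(s-s')\|u\|^2$. Using $s-s'\le\min\{s,s_0/J\}$ and $m(s)\le Cs^{-1-\alpha}$, we get for regular $i$
\begin{equation}\label{eq:trunc}
\int_0^{s_0}\|\Phi_s(u_i)-\Psi_{s'}(u_i)\|^2m(s)\,ds\le C\tau\big(J^{\alpha-1}L^{p+1}+J^\alpha e^{-k}\big)\le C\tau/L .
\end{equation}

\textbf{(4) Conclusion.} Let $V\subset\R^{n+1}$ be spanned by the coordinate vectors of the irregular indices and by the vectors $(1\{g_i=g\}\varphi_{s',\nu}(u_i))_i$, for all centers $g$, grid points $s'$ and $\nu\in\cI$. By Lemma \ref{lem:noise},
\[ \E\dim V\le(n+1)e^{-\sqrt L}+(J+1)n^{1-\theta/2}\le Cn/L . \]
The Gaussian kernel is translation invariant, so there are linear contractions $U_{s,g}$ with $U_{s,g}\Phi_s(u)=\Phi_s(u+\mu_g)$. For $a\perp V$ it follows that
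\[ \sum_ia_i\Phi_s(z_i)=\sum_{i\text{ regular}}a_i\,U_{s,g_i}\big(\Phi_s(u_i)-\Psi_{s'}(u_i)\big). \]
Let $\Pi$ be the projection onto $V^\perp$. Taking Hilbert--Schmidt norms gives
\[ \tr(\Pi A_s\Pi)\le\sum_{i\text{ regular}}\|\Phi_s(u_i)-\Psi_{s'}(u_i)\|^2 , \]
so $\tr(\Pi\Klo\Pi)\le Cn\tau/L$ by \eqref{eq:trunc}. Finally, $\cN\le\dim V+\tr(\Pi\Klo\Pi)/\tau$ by eigenvalue interlacing.
\end{proof}

\begin{lemma}[Approximation]\label{lem:approx}
For every $f\in\cF(\beta,H)$ there is $\tilde f\in\cH_K$ with
\[ \|\tilde f\|_{\cH_K}^2\le M^2n^{1/4},\qquad\E\big(\tilde f(z_0)-f(x_0)\big)^2\le C\big(H^2L^{-2\beta/\bar q}+M^2/L\big). \]
\end{lemma}
\begin{proof}
Let $k=\lceil\kappa L\rceil$ for a new $\kappa\in(0,1)$. The constants in steps (1)--(3) do not depend on $\kappa$.

\textbf{(1) A Bernstein polynomial.} Let $\mathcal J$ be the product Jackson kernel of degree at most $\lfloor(k^{1/q}-1)/2\rfloor$ in each variable. It is a probability density with first absolute moment at most $Ck^{-1/q}$. For $x\in\cM$ define
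\[ F(x)=\int_{\cX^k}f\Big(\frac1k\sum_{i=1}^k\delta_{\omega_i}\Big)\prod_{i=1}^k(x*\mathcal J)(\omega_i)\,d\omega . \]
Then $|F|\le M$, and $|F-f|\le CHk^{-\beta/\bar q}$ on $\cM$ by (F2). The function $x*\mathcal J$ is the image of $\mathbf x=(x(e_\ell))_{\ell\le k}$ under a linear contraction from $\R^k$ to $L^2(\cX)$. Therefore $F(x)=\langle\Theta,\mathbf x^{\otimes k}\rangle$ for a tensor with $|\Theta|\le M$.

\textbf{(2) A change of coordinates.} Put $s_*=k/\min_{\ell\le k}\sigma_\ell\asymp k^{p+1}$. Let $s_\ell=k/\sigma_\ell$ for $\ell\le k$ and $s_\ell=s_*$ for $\ell>k$. To $z\in\cH_G$ attach $v=(\sqrt{s_\ell}\,z(\ell))_\ell$. In these coordinates $F=k^{-k/2}\langle\Theta,v^{\otimes k}\rangle$, which defines $F$ on all of $\cH_G$.

For kernels on $\R$ and $s'\le s$, comparing spectral densities gives $e^{-s'(u-u')^2}\preceq\sqrt{s/s'}\,e^{-s(u-u')^2}$. Since $\prod_{\ell\le k}s_*/s_\ell\le\prod_{\ell\le k}C(k/\ell)^p\le e^{Ck}$, we obtain
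\[ K'(z,z'):=\int_1^2e^{-s\|v-v'\|^2}ds\ \preceq\ e^{Ck}\int_1^2e^{-ss_*\|z-z'\|^2}ds\ \preceq\ e^{C'k}K(z,z'). \]
Hence $\|\cdot\|_{\cH_K}^2\le e^{C'k}\|\cdot\|_{\cH_{K'}}^2$. The kernel $e^{-s\|v-v'\|^2}$ has the feature map $e^{-s\|v\|^2}\bigoplus_j\sqrt{(2s)^j/j!}\,v^{\otimes j}$. So for $s\ge1$ the function $e^{-s\|v\|^2}F$ has squared norm at most $M^2k!/(2sk)^k\le M^2$ in its RKHS.

\textbf{(3) A cutoff.} At $z=z_0$ we have $\|v\|^2\le CkQ_k(\hat x_0)$, and $Q_k(x_0)\le B$. By Lemma \ref{lem:noise}, $\|v\|^2\le C_3k$ with probability at least $1-e^{-\sqrt L}$, for some $C_3\ge1$. Let $D=\lceil8C_3k\rceil$, and let $\chi$ be the probability density on $[1,2]$ proportional to $((s-1)(2-s))^D$. For $u\ge0$ put
\[ \Omega(u)=\int_1^2\chi(s)\sum_{j=0}^De^{-su}\frac{(su)^j}{j!}\,ds\in[0,1]. \]
The Chernoff bound for Poisson variables gives $\Omega(u)\ge1-e^{-D/2}$ for $u\le C_3k$. Writing $u^je^{-su}=(-\partial_s)^je^{-su}$ and integrating by parts, we find
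\[ \Omega(u)=\int_1^2e^{-su}\tilde\chi(s)\,ds,\qquad\tilde\chi=\sum_{j=0}^D\frac{(s^j\chi)^{(j)}}{j!} . \]
Cauchy's estimates on circles of radius one give $|\tilde\chi|\le e^{CD}$ on $[1,2]$.

\textbf{(4) Conclusion.} Let $\tilde f=\Omega(\|v\|^2)F=\int_1^2\tilde\chi(s)e^{-s\|v\|^2}F\,ds$. Then $\|\tilde f\|_{\cH_{K'}}^2\le M^2\int_1^2\tilde\chi^2$, so $\|\tilde f\|_{\cH_K}^2\le M^2e^{Ck}$. This is at most $M^2n^{1/4}$ if $\kappa$ is small. The error bound follows from (F2) and
\[ |\tilde f(z_0)-f(x_0)|\le M\big(1-\Omega(\|v\|^2)\big)+CHk^{-\beta/\bar q}+HW_1(\hat x_0,x_0)^\beta .\qedhere \]
\end{proof}

\section{Gradient Descent at All Stopping Times}

\subsection{A General Result}

Let $\bK_{-i}$ be $\bK$ without row and column $i$, and let $\mathbf k_i=(K(z_i,z_j))_{j\ne i}$. The interpolant of the points $j\ne i$ predicts $w_i^\top y_{-i}$ at $z_i$, where $w_i=\bK_{-i}^{-1}\mathbf k_i$. With $P=\bK^{-1}$, block inversion gives
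\begin{equation}\label{eq:loo}
\tau_i:=\frac1{P_{ii}}=\min_{a:\,a_i=1}a^\top\bK a,\qquad w_i=-\tau_i(P_{ij})_{j\ne i},
\end{equation}
and the minimum is attained at $a_{-i}=-w_i$. The following deterministic statement is the core of the argument.

\begin{proposition}[Self-Regularization]\label{prop:core}
Let $c_0\in(0,1]$, $s_0\ge1$, and suppose that $s_0\|z_i-z_j\|^2\ge c_0L$ for all $i\ne j$. There are constants, depending only on $\alpha$ and $c_0$, such that for large $n$ we have $\bK\succeq c\tau I$, and the set $\cG=\{i:\tau_i\le C_*\tau,\ |w_i|\le1\}$ satisfies
\[ \#\cG^c+\sum_{i\in\cG}|w_i|^2\le C(n/L+\cN). \]
\end{proposition}
\begin{proof}
For $s\ge2s_0/c_0$ the off-diagonal entries of $A_s$ are at most $n^{-2}$, so $A_s\succeq I/2$. Hence $\bK\succeq\Khi\succeq c\tau I$. Let $P'=\Khi^{-1}$.

\textbf{(1) $P'$ is nearly diagonal.} Put $h=s_0/L$ and $\Lambda=(1+1/L)^2$. For $s\ge s_0$ we have $m(s)\le\Lambda m(s+h)$. Since $A_s\circ A_h=A_{s+h}$, this gives
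\[ \Khi\circ A_h\preceq\Lambda\Khi . \]
The matrix $A_h$ has unit diagonal, so by the Schur product theorem
\[ \begin{pmatrix}\Khi\circ A_h&I\\I&P'\circ A_h\end{pmatrix}=\begin{pmatrix}\Khi&I\\I&P'\end{pmatrix}\circ\begin{pmatrix}A_h&A_h\\A_h&A_h\end{pmatrix}\succeq0 . \]
Thus $(\Khi\circ A_h)^{-1}\preceq P'\circ A_h$, which is a special case of an inequality of Choi \cite{Choi}. Together these give
\[ P'\preceq\Lambda\,P'\circ A_h . \]
Take the trace against $P'$. Let $S_{\rm d}$ and $S_{\rm o}$ be the sums of squares of the diagonal and off-diagonal entries of $P'$. The off-diagonal entries of $A_h$ are at most $e^{-c_0}$, so $S_{\rm d}+S_{\rm o}\le\Lambda(S_{\rm d}+e^{-c_0}S_{\rm o})$. For large $n$ this yields
\[ S_{\rm o}\le CS_{\rm d}/L\le Cn/(L\tau^2). \]

\textbf{(2) From $P'$ to $P$.} With $X=P'^{1/2}\Klo P'^{1/2}$ we have $P'-P=P'^{1/2}X(I+X)^{-1}P'^{1/2}$ and $\lambda_i(X)\le\lambda_i(\Klo)/(c\tau)$. Hence $0\preceq P'-P\preceq I/(c\tau)$ and $\tr(P'-P)\le C\cN/\tau$. The squared Frobenius norm of $P'-P$ is therefore at most $C\cN/\tau^2$, and
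\[ \sum_{i\ne j}P_{ij}^2\le C(n/L+\cN)/\tau^2 . \]
Choose $C_*$ with $(\Khi)_{ii}\le C_*\tau/2$, so that $P'_{ii}\ge2/(C_*\tau)$. Then $\tau_i\le C_*\tau$ unless $(P'-P)_{ii}>1/(C_*\tau)$, which happens for at most $C\cN$ indices. By \eqref{eq:loo}, the sum of $|w_i|^2$ over all $i$ with $\tau_i\le C_*\tau$ is at most $C(n/L+\cN)$. This also bounds the number of these indices with $|w_i|>1$.
\end{proof}

\subsection{Bounding the Gradient Descent Error}

Let $\hat f_0=0$ and $\hat f_{t+1}=\hat f_t-\frac\eta n\sum_{j=1}^n(\hat f_t(z_j)-y_j)K_{z_j}$.

\begin{proposition}[Excess Risk of GD]\label{prop:GD}
There is an event $E$, determined by $z_0,\dots,z_n$, with $\Prob(E^c)\le C/L$, such that for all $t\ge2$, $\eta\le1/4$ and $\tilde f\in\cH_K$,
\[ \E\,1_E\big(\hat f_t(z_0)-f_\rho(x_0)\big)^2\le C\left(\E\big(\tilde f(z_0)-f_\rho(x_0)\big)^2+\|\tilde f\|_{\cH_K}^2\Big(\frac1n+\frac1{\eta t}\Big)+\frac{M^2}L\right). \]
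\end{proposition}
\begin{proof}
Take $s_0$ from Lemma \ref{lem:rank}. On the event $E_0$ of Lemma \ref{lem:sep}, Proposition \ref{prop:core} applies. Let $E=E_0\cap\{0\in\cG\}$. By exchangeability of the $n+1$ triples and Lemma \ref{lem:rank},
\begin{equation}\label{eq:good}
\Prob(E^c)+\E\,1_E|w_0|^2\le C/L .
\end{equation}
We have $\hat f_t(z_0)=\mathbf k_0^\top g_t(\bK_{-0})y_{-0}$ with the filter $g_t(u)=(1-(1-\eta u/n)^t)/u$. Let $\mathbf f=(f_\rho(x_i))_{i=0}^n$.

\textbf{(1) Bounding the variance.} Given all inputs and bags, the coordinates of $y-\mathbf f$ are independent and centered, with variance at most $M^2$. On the spectrum, $0\le ug_t(u)\le1$. The conditional variance of $\hat f_t(z_0)$ is therefore at most $M^2|w_0|^2$, and it contributes $CM^2/L$ by \eqref{eq:good}.

\textbf{(2) Bounding the bias.} Put $\Delta_i=\mathbf f_i-\mathbf k_i^\top g_t(\bK_{-i})\mathbf f_{-i}$. We have to bound $\E1_E\Delta_0^2$. Let $\mathcal C$ be the positively oriented boundary of
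\[ \{|\zeta|\le1/t\}\cup\{|\zeta|\le1,\ |\arg\zeta|\le\pi/4\}\subset\mathbb C . \]
The spectra of $\eta\bK/n$ and $\eta\bK_{-i}/n$ lie in $(0,1/2]$, inside $\mathcal C$. The residue theorem gives, for $0<u\le n+1$,
\[ g_t(u)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{(1-\zeta)^t}{u-n\zeta/\eta}\,\frac{d\zeta}\zeta,\qquad1=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(1-\zeta)^t\,\frac{d\zeta}\zeta . \]
With $P_\zeta=(\bK-n\zeta/\eta)^{-1}$, block inversion now yields
\begin{equation}\label{eq:contour}
\Delta_i=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(1-\zeta)^t\,\frac{(P_\zeta\mathbf f)_i}{(P_\zeta)_{ii}}\,\frac{d\zeta}\zeta .
\end{equation}
Fix $\zeta\in\mathcal C$ and put $\lambda=n|\zeta|/\eta$. The numbers $u-\zeta$ with $u\in[0,1/2]$ lie in a sector of opening at most $3\pi/4$, and $(u+|\zeta|)/3\le|u-\zeta|\le u+|\zeta|$. By the spectral theorem,
\[ |(P_\zeta)_{ii}|\ge c\,((\bK+\lambda)^{-1})_{ii},\qquad|P_\zeta\mathbf f|\le3\,|(\bK+\lambda)^{-1}\mathbf f| . \]
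For $i\in\cG$, inserting the minimizer from \eqref{eq:loo} gives
\[ 1/((\bK+\lambda)^{-1})_{ii}=\min_{a:\,a_i=1}a^\top(\bK+\lambda)a\le C_*\tau+2\lambda . \]
Let $\tilde{\mathbf f}=(\tilde f(z_i))_i$. Then $\tilde{\mathbf f}^\top\bK^{-1}\tilde{\mathbf f}\le\|\tilde f\|_{\cH_K}^2$. Since $\bK\succeq c\tau I$ on $E_0$,
\[ |(\bK+\lambda)^{-1}\mathbf f|\le\frac{|\mathbf f-\tilde{\mathbf f}|}{c\tau+\lambda}+\frac{\|\tilde f\|_{\cH_K}}{\sqrt{c\tau+\lambda}} . \]
As $\tau\le1$, the quotients $(P_\zeta\mathbf f)_i/(P_\zeta)_{ii}$, $i\in\cG$, form a vector of norm at most $C|\mathbf f-\tilde{\mathbf f}|+C\|\tilde f\|_{\cH_K}(1+\sqrt\lambda)$.

On $\mathcal C$ we have $|1-\zeta|^t\le Ce^{-t|\zeta|/5}$, so $\oint_{\mathcal C}|1-\zeta|^t|\zeta|^{r-1}|d\zeta|\le Ct^{-r}$ for $r\in\{0,1/2\}$. Minkowski's inequality in \eqref{eq:contour} gives, on $E_0$,
\[ \sum_{i\in\cG}\Delta_i^2\le C|\mathbf f-\tilde{\mathbf f}|^2+C\|\tilde f\|_{\cH_K}^2\Big(1+\frac n{\eta t}\Big). \]
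Take expectations, divide by $n+1$ and use exchangeability.
\end{proof}

\section{Results for Tail-Averaged SGD}

\subsection{Bounding the SGD Variance}

As in \cite{Mue}, we compare SGD with gradient descent on the same data. Let $\bar f_T$ be the tail average of the $\hat f_t$.

\begin{proposition}[SGD Variance]\label{prop:SGD}
Let $E'$ be the event in (F3). For all even $T$, $b\ge1$ and $\eta\le1/4$,
\[ \E\,1_{E'}\big(\bar h_T(z_0)-\bar f_T(z_0)\big)^2\le CM^2\eta L/b . \]
\end{proposition}
\begin{proof}
Condition on the training data and work in the span of $K_{z_1},\dots,K_{z_n}$, where $\hat\Sigma$ is invertible. The difference $\delta_t=\hat h_t-\hat f_t$ satisfies $\delta_0=0$ and $\delta_{t+1}=(I-\eta\hat\Sigma)\delta_t+\eta\varepsilon_t$. The $\varepsilon_t$ are martingale differences with
\[ \E\,\varepsilon_t\otimes\varepsilon_t\preceq\frac1{bn}\sum_{j=1}^n\E\big(\hat h_t(z_j)-y_j\big)^2K_{z_j}\otimes K_{z_j}. \]
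We have $\sum_{l\ge0}(I-\eta\hat\Sigma)^{2l}\preceq(\eta\hat\Sigma)^{-1}$. Also $\langle K_{z_j},\hat\Sigma^{-1}K_{z_j}\rangle\le n$, because $K_{z_j}\otimes K_{z_j}\preceq n\hat\Sigma$. Let $\mathcal E_t=\frac1n\sum_j\E(\hat h_t(z_j)-y_j)^2$. Unrolling the recursion and summing over $t$ gives, for every $\lambda\ge0$,
\begin{equation}\label{eq:sgd}
\sum_{t=1}^T\E\langle\delta_t,(\hat\Sigma+\lambda)\delta_t\rangle\le\frac\eta b(1+\lambda n)\sum_{t=0}^{T-1}\mathcal E_t .
\end{equation}
The empirical risk of $\hat f_t$ is at most $M^2$ and $\E\delta_t=0$, so $\mathcal E_t\le M^2+\E\langle\delta_t,\hat\Sigma\delta_t\rangle$. Thus \eqref{eq:sgd} with $\lambda=0$ yields $\sum_{t<T}\mathcal E_t\le2TM^2$. By Jensen's inequality, the conditional mean of $(\bar h_T-\bar f_T)(z_0)^2$ is at most $\frac2T\sum_{t\le T}\E\langle\delta_t,\Sigma\delta_t\rangle$. Now use (F3) and \eqref{eq:sgd} with $\lambda=CL/n$.
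\end{proof}

We also record the convergence mentioned in Section \ref{sec:setup}. If $\hat\Sigma_t$ is the covariance operator of the batch, then $\hat h_{t+1}-\hat h_\infty=(I-\eta\hat\Sigma_t)(\hat h_t-\hat h_\infty)$. Given the data, $\E\|\hat h_t-\hat h_\infty\|_{\cH_K}^2$ therefore contracts by the factor $1-\eta\lambda_{\min}(\bK_{-0})/n<1$ in every step. The same holds for $\hat f_t$.

\subsection{Proof of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clipping does not increase the distance to $f_\rho(x_0)$, and it bounds this distance by $2M$. Hence
\[ \cR(\bar h_T)\le4M^2\big(\Prob(E^c)+\Prob(E'^c)\big)+2\,\E1_{E'}\big(\bar h_T(z_0)-\bar f_T(z_0)\big)^2+2\,\E1_E\big(\bar f_T(z_0)-f_\rho(x_0)\big)^2 . \]
The first term is at most $CM^2/L$, and the second is bounded by Proposition \ref{prop:SGD}. For the third, use convexity and apply Proposition \ref{prop:GD} to each $t>T/2$, with $\tilde f$ from Lemma \ref{lem:approx}. Since $\eta t\ge\sqrt n/2$, the term involving $\|\tilde f\|_{\cH_K}$ is at most $CM^2n^{-1/4}$. For $\hat h_\infty$, let $t\to\infty$ in Proposition \ref{prop:GD} and use Fatou's lemma.
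\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:universal} and of Theorem \ref{thm:phase}, part 1]
We check Assumption \ref{ass:overlap} with constants that do not depend on $n$. All densities lie in the $L^2$ ball of radius $\sqrt B$ around $0$. If $N\le aL$, we may therefore take $R=\sqrt{aB}$ and $\theta=1/2$. For a $d$-dimensional family, cover $[0,1]^d$ by $\lceil\sqrt{N/L}\,\rceil^d\le n^{\gamma d/2}$ cubes of side $\sqrt{L/N}$ and take $\theta=1-\gamma d/2$.

In both cases Theorem \ref{thm:main} gives $\limsup_n\cR(h_n)\le C\|f-f_\rho\|_{L^2(\rho)}^2$ for every Lipschitz $f$ with $|f|\le M$. Since $(\cM,W_1)$ is a compact metric space and $|f_\rho|\le M$, such functions approximate $f_\rho$ in $L^2(\rho)$. This proves consistency. For the rate, take $f=f_\rho$ and note that $2\beta/q<1$.
\end{proof}

\section{Lower Bounds}

\subsection{A Packing by Codes}

Let $k$ be a large $q$-th power and identify $\{\pm1\}^k$ with $\mathbb F_2^k$. There are linear codes $\mathcal S_0\subset\mathcal S$ with $\dim\mathcal S=\dim\mathcal S_0+1=\lfloor k/2\rfloor$ such that neither $\mathcal S$ nor $\mathcal S_0^\perp$ contains a nonzero word of weight at most $k/10$. Indeed, there are at most $2^{0.47k}$ such words. For a uniformly random pair of codes, each of them lies in $\mathcal S\cup\mathcal S_0^\perp$ with probability $O(2^{-k/2})$.

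For $\varsigma\in\mathcal S$, let $x_\varsigma$ have density $1+\varsigma_I$ on the first half of the cube $I$ and $1-\varsigma_I$ on the second half. Let $\psi\ge0$ be a nonzero smooth bump in the first half of the unit cube. For $\varsigma\ne\varsigma'$, the function $g=\sum_I(\varsigma_I-\varsigma'_I)\psi_I$ satisfies $(x_\varsigma-x_{\varsigma'})(g)\ge c$. Its Lipschitz constant is at most $Ck^{1/q}$, and $\|g\|_{\cH_G}^2\le Ck^p$ by \eqref{eq:bump}. Hence
\begin{equation}\label{eq:packing}
W_1(x_\varsigma,x_{\varsigma'})\ge ck^{-1/q},\qquad\|\mu_{x_\varsigma}-\mu_{x_{\varsigma'}}\|^2\ge ck^{-p}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $x=x_\varsigma$ with $\varsigma$ uniform on $\mathcal S$, and let $y=f(x)$. Put $\delta=\min\{M,c'Hk^{-\beta/q}\}$ with a small $c'=c'(q)$. By \eqref{eq:packing}, every assignment of values $\pm\delta$ to the $x_\varsigma$ is $(\beta,H)$-H\"older. It extends to a member of $\cF(\beta,H)$ by McShane's extension and clipping.

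First take $k\asymp L$ with $\#\mathcal S\ge2n$, and choose the values by independent fair signs. With probability at least $1/2$, $x_0$ is not among $x_1,\dots,x_n$, and then its sign is independent of the data. The average risk is thus at least $\delta^2/2$.

Next, for finite $N$, take $k\asymp N$ with $k\ge10N$. Let $f=\delta$ on $\mathcal S_0$ and $f=-\delta$ on $\mathcal S\setminus\mathcal S_0$. At any point of $\cX^N$, the density of a bag depends on at most $N$ coordinates of $\varsigma$. By the property of $\mathcal S_0^\perp$, any $N$ coordinates are uniformly distributed on each coset of $\mathcal S_0$. So the bag is independent of the label, and the data have the same law under $f$ and $-f$. Under one of the two, the risk is at least $\delta^2$.
\end{proof}

\subsection{Inconsistency for Large Bags}

\begin{lemma}\label{lem:incons}
Suppose Assumptions \ref{ass:G}--\ref{ass:B} hold and $y$ is uniform on $\{\pm M\}$ independently of $x$. The law of $x$ may depend on $n$. Suppose there are scales $s=s(n)\ge1$ with $N_n/s\to\infty$ such that, for a constant $C_0$ and every $\epsilon>0$,
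\[ \sup_{z\in\cH_G}n\,\E e^{-s\|\mu_x-z\|^2}\le C_0,\qquad\liminf_n\,n\,\Prob\big(s\|\mu_{x_1}-\mu_{x_0}\|^2\le\epsilon\big)>0 . \]
Then $\liminf_n\cR(\hat h_\infty)>0$.
\end{lemma}
\begin{proof}
Put $Y_j=e^{-2s\|z_j-z_0\|^2}$, $Y=\sum_{j=1}^nY_j$ and $Y_*=4C_0+1$. Call $j\ge1$ \emph{close} if $s\|z_j-z_0\|^2\le\epsilon$.

\textbf{(1) A close point forces large weights.} Suppose that $Y\le Y_*$ and that some $j$ is close. By \eqref{eq:loo}, $\tau_0\le2-2K(z_0,z_j)\le C(\epsilon/s)^\alpha$. Suppose also that $|w_0|^2\le1/(4Y_*)$, and let $a=(1,-w_0)$. For $s'\ge s$, the Cauchy--Schwarz inequality gives
\[ a^\top A_{s'}a\ge(A_{s'}a)_0^2\ge\big(1-|w_0|\sqrt Y\big)^2\ge1/4 . \]
Hence $\tau_0=a^\top\bK a\ge cs^{-\alpha}$. Fix $\epsilon\le1$ so small that these two bounds on $\tau_0$ are incompatible. Then $Y\le Y_*$ and the presence of a close point imply $|w_0|^2>1/(4Y_*)$.

\textbf{(2) This happens with positive probability.} By (F4) and $N_n/s\to\infty$, for large $n$,
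\[ \E\big[e^{2s\|z_j-\mu_{x_j}\|^2}\mid x_j\big]\le2,\qquad\Prob\big(s\|z_j-\mu_{x_j}\|^2\le\epsilon/9\mid x_j\big)\ge1/2 . \]
Since $2\|z_j-z_0\|^2\ge\|\mu_{x_j}-z_0\|^2-2\|z_j-\mu_{x_j}\|^2$, we get $\E[Y\mid z_0]\le2C_0$. Let $Z$ be the number of close $j$ with $Y-Y_j\le4C_0$. By independence given $z_0$ and Markov's inequality,
\[ \E Z\ge\frac n2\,\Prob(1\text{ is close})\ge\frac n8\,\Prob\big(s\|\mu_{x_1}-\mu_{x_0}\|^2\le\epsilon/9\big)\ge c . \]
If $Z>0$, then $Y\le Y_*$ and so $Z\le e^2Y_*$. Thus $\Prob(Z>0)\ge c/(e^2Y_*)$.

\textbf{(3) Conclusion.} Given the bags, $\hat h_\infty(z_0)=w_0^\top y_{-0}$ is a Rademacher sum. By the Paley--Zygmund inequality, its square is at least $M^2|w_0|^2/2$ with probability at least $1/12$. As $f_\rho=0$, we obtain $\cR(\hat h_\infty)\ge M^2\,\Prob(Z>0)/(96Y_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}, part 2]
Take $s=n^{2/d}$. The lower Lipschitz bound and the bounded density of $\vartheta$ give $\Prob(\|\mu_x-z\|\le u)\le Cu^d$ for all $z$ and $u$. This implies the first condition of Lemma \ref{lem:incons}. For $u\le1$, partition $[0,1]^d$ into at most $Cu^{-d}$ cubes whose images in $\cH_G$ have diameter at most $u$. By the Cauchy--Schwarz inequality, two independent parameters fall into the same cube with probability at least $u^d/C$. This is the second condition.
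\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:polylog}]
Let $x$ be uniform on $n$ of the measures $x_\varsigma$, with $k\asymp L$. Take $s=C'L^{p+1}$ with $C'$ large. By \eqref{eq:packing}, for every $z$ all but at most one of these measures satisfy $s\|\mu_x-z\|^2\ge L$. The first condition of Lemma \ref{lem:incons} therefore holds with $C_0=2$. The second holds because $\Prob(x_1=x_0)=1/n$.
\end{proof}

\end{document}
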